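# A HESSIAN TEST FOR GENERALIZED INVEXITY IN REGULAR SEMI-INFINITE MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Convexity can be recognized from the Hessian, one point at a time, whereas invexity is defined through an unknown function of two points. We give Hessian tests for systems of $C^3$ objectives and restrictions indexed by a closed manifold. We assume that the Kuhn-Tucker equation is regular, and that the domain is connected and exhausted by compact feasible sets. Then the system is weakly $(\Phi,\rho)$-invex if and only if, at every solution of that equation, the Hessian of the Lagrangian is positive semidefinite on the common tangent space. It is $(\Phi,\rho)$-invex, or equivalently invex, if and only if this holds on the whole space. For smooth data and under a stronger regularity assumption, the weakly invex systems are exactly the limits, on compact sets, of systems with invex exponentials. An error bound for approximate Kuhn-Tucker points is also obtained.

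AMS 2020 Subject Classification: 90C34, 90C29, 90C26.

Key words: semi-infinite programming, invexity, efficiency, second-order conditions.

## INTRODUCTION

Semi-infinite programming deals with finitely many variables and infinitely many restrictions; see [11] for its theory and applications. For nonconvex data, a basic question is whether a solution of the Kuhn-Tucker conditions is globally optimal.

Invexity, introduced by Hanson [9] and named by Craven [5], ensures a positive answer. Caristi, Ferrara and Ştefănescu [4] treated semi-infinite multiobjective programs under two extensions of it. They replace Hanson's linear function of the gradient by a convex function ($(\Phi,\rho)$-invexity) or by a strictly quasi-convex one ($(\Phi,\rho)^w$-invexity). However, since Martin [17] and Osuna-Gómez et al. [18], conditions of this kind have been known to be essentially equivalent to the conclusion drawn from them. To apply them, one needs a criterion that can be read from the derivatives of the data.

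Several partial criteria exist. Craven [5] and Hanson and Rueda [10] gave second-order conditions for invexity. Bestuzheva and Hijazi [3] obtained a criterion for a class of programs in two variables. Morse theory, as developed by Smale [21] and by Jongen, Jonker and Twilt [12], yields global conclusions when the stationary points are nondegenerate. Exact tests, which have to admit semidefinite Hessians, are known in special situations. One is the bordered Hessian test for pseudo-convexity [6]. Another is Loeper's theorem [15] on the curvature condition of Ma, Trudinger and Wang [16] in optimal transportation.

Here we obtain exact tests for both notions of [4], for any number of variables and any dimension of the index set (Theorems 2 and 3). The system is assumed to be *regular*, a generic transversality condition, and *exhaustive*, a compactness and connectedness condition. Neither assumption can be dropped. Under them, if the classical second-order *necessary* condition holds at all stationary points, for all right-hand sides, then all Kuhn-Tucker points are *globally* optimal. The test covers systems that no change of variables makes quasi-convex (Example 2). For smooth and strongly regular exhaustive systems we also determine how much the weak notion adds to Hanson's (Theorem 4).

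We study the problem

$$(VP):\quad \min\{(f_1(x),\dots,f_p(x)) \mid x\in X_0,\ g(x,y)\le 0\ \ \forall y\in Y\},$$

where $X_0\subseteq\mathbb R^n$ is open and all the data are of class $C^3$. The index set $Y$ is a compact smooth manifold without boundary, whose components may have different dimensions, including zero. Thus finite sets are allowed. Intervals, boxes, balls and simplices are covered by parametrizing them smoothly by a torus or a sphere.

Let $X$ be the feasible set. A point $a\in X$ is *weakly efficient* if no $x\in X$ improves every objective. It is *efficient* if no $x\in X$ improves one objective without worsening another. It is *properly efficient* if, for some constant $N$, every gain $f_i(a)-f_i(x)>0$ with $x\in X$ is at most $N$ times some loss $f_j(x)-f_j(a)>0$.

Objectives and restrictions play the same role in our arguments. We therefore adjoin $p$ isolated points to $Y$ and regard the $f_i$ as members of the family $g(\cdot,y)$, $y\in Y$. Such a family will be called a *system*.

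## INVEX SYSTEMS AND REGULAR SYSTEMS

Fix a Riemannian metric on $Y$. Write $\xi(a,y)=\nabla_xg(a,y)$. For $v\in\mathbb R^n$, let $B(a,y)v$ be the gradient of the function $y\mapsto\langle\xi(a,y),v\rangle$; it is zero at an isolated index.

*Definition* 1. A *configuration* at $a\in X_0$ consists of indices $y^1,\dots,y^k\in Y$, $k\geq1$, and weights $\lambda_1,\dots,\lambda_k>0$. We associate with it

$$\xi_j=\xi(a,y^j),\qquad B_j=B(a,y^j),\qquad \delta_j(x)=g(x,y^j)-g(a,y^j),$$

$$e=\sum_j\lambda_j\xi_j,\qquad H=\sum_j\lambda_j\nabla_x^2g(a,y^j),\qquad S=\sum_j\lambda_j\xi_j\xi_j^\top,$$

and the common tangent space $T=\{v\mid\langle\xi_j,v\rangle=0\ \forall j\}=\ker S$. The configuration is *normalized* if $\sum_j\lambda_j=1$, and *stationary* if $e=0$.

A stationary configuration is *minimal* if no proper subfamily of its indices carries a stationary configuration at $a$. Its linear relation is then unique up to a factor, so any $k-1$ of the $\xi_j$ are linearly independent. The weight vector of any stationary configuration is a sum of weight vectors of minimal ones, since these generate the extreme rays of the cone $\{\lambda\ge0\mid\sum_j\lambda_j\xi_j=0\}$.

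The next definition follows [4]. As the right-hand sides of the restrictions will vary, the inequality is required on the whole of $X_0$.

*Definition* 2. Suppose that real valued functions $\Phi$ on $X_0\times X_0\times\mathbb R^{n+1}$ and $\rho_y$ on $X_0\times X_0$ satisfy

$$\Phi\big(x,a,(\xi(a,y),\rho_y(x,a))\big)\le g(x,y)-g(a,y)\quad\text{for all } x,a\in X_0,\ y\in Y. \tag{1}$$

Suppose also that $\Phi(x,a,(0,r))\ge0$ for $r\ge0$, and that $\sum_j\lambda_j\rho_{y^j}(x,a)\ge0$ for every stationary configuration at $a$.

1. The system is *$(\Phi,\rho)$-invex* if such functions exist with each $\Phi(x,a,\cdot)$ convex.
2. It is *$(\Phi,\rho)^w$-invex* if they exist with each $\Phi(x,a,\cdot)$ strictly quasi-convex. This means quasi-convex, and negative inside every segment on which it is negative at one end and non-positive at the other.
3. It is *invex* if (1) holds with the left-hand side $\langle\eta(x,a),\xi(a,y)\rangle$, for some kernel $\eta$.

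Our two tests are:

$$\langle Hv,v\rangle\ge0\quad\text{for every stationary configuration and every } v\in T; \tag{2}$$

$$\langle Hv,v\rangle\ge0\quad\text{for every stationary configuration and every } v\in\mathbb R^n. \tag{3}$$

By the decomposition above, it suffices to check them on minimal configurations. Hence (3) involves at most $n+1$ indices at a time, and (2) at most $n$.

*Definition* 3. The system is *regular* if, for every stationary configuration, the conditions

$$v\in T,\qquad B_1v=0,\ \dots,\ B_kv=0,\qquad Hv=0$$

imply $v=0$. It is *strongly regular* if the same is true with $\langle Hv,v\rangle=0$ in place of $Hv=0$.

*Remark* 1. Regularity says that $0$ is a regular value of the map $(a,y^1,\dots,y^k,\lambda)\mapsto e$, for every $k$. It allows $H$ to be singular, or even zero. If $g$ is $C^\infty$, then $g(x,y)-\langle c,x\rangle$ is regular for almost every $c\in\mathbb R^n$. This follows from Sard's theorem, applied to these maps on normalized configurations.

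For a continuous function $b$ on $Y$, put

$$G_b(x)=\max_{y\in Y}\,[g(x,y)-b(y)],\qquad X(b)=\{x\in X_0\mid G_b(x)\le0\}.$$

*Definition* 4. The system is *exhaustive* if $X_0$ is connected and every compact subset of $X_0$ lies in a compact set $X(b)$.

For instance, this holds if $X_0=\mathbb R^n$ and $\max_yg(x,y)\to\infty$ as $\|x\|\to\infty$.

*Remark* 2. Let $U$ be open, with compact closure in $X_0$, and let $G_b\ge\gamma$ on $\partial U$. Then the system is exhaustive on each component $X_1$ of $\{x\in U\mid G_b(x)<\gamma\}$. Indeed, the sets $\{x\in X_1\mid G_b(x)\le\gamma'\}$, $\gamma'<\gamma$, are compact.

*Remark* 3. Let $K\subset X_0$ be compact, and let $\Psi$ be a continuous map from $K\times Y$ to a finite-dimensional space. By Carathéodory's theorem, the pairs $(a,\sum_j\lambda_j\Psi(a,y^j))$ arising from normalized configurations at points of $K$ form a compact set.

## SUFFICIENT CONDITIONS FOR EFFICIENCY

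In this section we pass from the pointwise condition (2) to global optimality. The first lemma is a form of the mountain pass principle (compare [20]), and we include a proof.

Let $U\subseteq\mathbb R^n$ be open, let $P$ be a compact metric space, and let $h$ and $\nabla_xh$ be continuous on $U\times P$. Put $u(x)=\max_{s\in P}h(x,s)$. Call $x$ *critical* if $0\in\operatorname{co}\{\nabla_xh(x,s)\mid h(x,s)=u(x)\}$. The critical points form a closed set, which contains every local minimizer of $u$.

LEMMA 1. *Suppose that $K=\{x\in U\mid u(x)\le c\}$ is compact and that every critical point in $K$ is a local minimizer of $u$. Then each critical point $a\in K$ minimizes $u$ on its component of $K$.*

*Proof.* For $t\le c$, let $K_t=\{u\le t\}$, and let $Z_t$ be the set of critical points of value $t$. The set $Z_t$ is closed. It is also open in $K_t$, because a point of $K_t$ close to a local minimizer of value $t$ is again a local minimizer of value $t$.

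Suppose that $u(x)<u(a)$ for some $x$ in the component of $a$. A decreasing intersection of compact connected sets is connected. So there is a least $t\in[u(a),c]$ for which $a$ and $x$ lie in one component $C$ of $K_t$. The set $C\cap Z_t$ is open and closed in $C$ and does not contain $x$, so it is empty. In particular, $t>u(a)$.

At each point of $C\cap\{u=t\}$ there is therefore a common descent direction for the active functions. A partition of unity gives a continuous vector field $w$ on $C$ such that $w(a)=w(x)=0$ and

$$\langle\nabla_xh(z,s),w(z)\rangle<0\quad\text{whenever } z\in C,\ h(z,s)=t.$$

Since $C\times P$ is compact, for small $\tau>0$ the map $z\mapsto z+\tau w(z)$ sends $C$ into $\{u<t\}$. Its image is compact, connected and contains $a$ and $x$. This contradicts the choice of $t$. □

A semidefinite Hessian at one point does not imply a local minimum. The next lemma shows that semidefiniteness throughout a transversal family does.

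LEMMA 2. *Let $F(z,q)$ be of class $C^3$ near $(0,q^0)$, with $\nabla_zF(0,q^0)=0$. Suppose that $(z,q)\mapsto\nabla_zF$ is a submersion at $(0,q^0)$, and that $\nabla_z^2F\succeq0$ wherever $\nabla_zF=0$. Then $0$ is a local minimizer of $f=F(\cdot,q^0)$.*

*Proof.* By the submersion property, for small $z$ there is a zero of $\nabla_zF$ at distance $O(\|\nabla f(z)\|)$ from $(z,q^0)$. As $\nabla_z^2F$ is Lipschitz, there are $C,R>0$, with $CR<1$, such that

$$\nabla^2f(z)\succeq-C\|\nabla f(z)\|\,I\quad\text{for }\|z\|\le R.$$

On the open ball of radius $R$ put $\beta(z)=(R^2-\|z\|^2)^{-1}$. Then $\nabla\beta=2\beta^2z$ and $\nabla^2\beta\succeq2\beta^2I$. Let $\varepsilon>0$. At a critical point of $f+\varepsilon\beta$ we have $\|\nabla f\|=2\varepsilon\beta^2\|z\|$, and therefore

$$\nabla^2(f+\varepsilon\beta)\succeq2\varepsilon\beta^2(1-C\|z\|)\,I\succ0.$$

Thus all critical points of $f+\varepsilon\beta$ are local minimizers. The origin is one of them, and the sublevel sets are compact. By Lemma 1, the origin minimizes $f+\varepsilon\beta$ on the whole ball. Now let $\varepsilon\to0$. □

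LEMMA 3. *Let the system be regular and satisfy* (2). *Then, for every stationary configuration at $a$, the point $a$ is a local minimizer of $\max_j\delta_j$.*

*Proof.* We may assume that the configuration is minimal and that $\lambda_k=1$. Then $\xi_1,\dots,\xi_{k-1}$ is a basis of $T^\perp$. Let $\pi$ be the orthogonal projection onto $T$.

Allow $x$ to vary near $a$, and $\mathbf y=(y^1,\dots,y^k)$ near its given value $\mathbf y^0$. Put

$$z=\pi(x-a),\qquad t_j=g(x,y^j)\quad(j<k).$$

The map $(x,\mathbf y)\mapsto(z,t,\mathbf y)$ is a local $C^3$ diffeomorphism, sending $(a,\mathbf y^0)$ to a point $(0,t^0,\mathbf y^0)$. Write $x=\chi(z,t,\mathbf y)$ and

$$F(z,t,\mathbf y)=g(\chi(z,t,\mathbf y),y^k).$$

There are unique $C^2$ functions $\Lambda_j$ such that

$$\zeta:=\xi(x,y^k)+\sum_{j<k}\Lambda_j\,\xi(x,y^j)\in T.$$

They equal $\lambda_j$ at the base point, so they are positive near it. Differentiating the equations that define $\chi$, we find

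$$\nabla_zF=\zeta,\qquad \partial F/\partial t_j=-\Lambda_j<0. \tag{4}$$

Where $\zeta=0$, the indices $\mathbf y$ and the weights $(\Lambda_1,\dots,\Lambda_{k-1},1)$ form a stationary configuration at $x$. Denote its matrix and its tangent space by $H'$ and $T'$. As a function of $z$, $F$ differs by a constant from the weighted sum of this configuration composed with $\chi$. Hence

$$\nabla_z^2F=\chi_z^\top H'\chi_z,\qquad \operatorname{im}\chi_z=T', \tag{5}$$

and (2) gives $\nabla_z^2F\succeq0$.

Next, let $v\in T$ be orthogonal to the image of $d\zeta$ at the base point. Since $\langle\xi_j,v\rangle=0$, the terms containing $d\Lambda_j$ vanish, and

$$0=d\langle\zeta,v\rangle=\langle Hv,dx\rangle+\sum_{j=1}^k\lambda_j\langle B_jv,dy^j\rangle .$$

So $Hv=0$ and all $B_jv=0$. By regularity, $v=0$. Thus $\zeta$ is a submersion.

Lemma 2, with $q=(t,\mathbf y)$, shows that $z=0$ is a local minimizer of $F(\cdot,t^0,\mathbf y^0)$; this is trivial if $T=\{0\}$. If $x$ is near $a$ and $\delta_j(x)\le0$ for all $j<k$, then (4) yields

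$$F(z,t,\mathbf y^0)\ge F(z,t^0,\mathbf y^0)\ge F(0,t^0,\mathbf y^0),$$

that is, $\delta_k(x)\ge0$. □

We can now prove the global statement.

THEOREM 1. *If the system is regular, exhaustive and satisfies* (2), *then*

$$\max_j\delta_j(x)\ge0\quad\textit{for every stationary configuration and every } x\in X_0. \tag{6}$$

*Proof.* Fix a stationary configuration at $a$ and a point $x$. Put $\varphi=\max_j\delta_j$. Choose a compact connected set $K\subset X_0$ containing $a$ and $x$, a compact set $X(b)\supseteq K$, and an open set $U\supseteq X(b)$ with compact closure in $X_0$. There is $\gamma>0$ such that $G_b\ge2\gamma$ on $\partial U$.

Let $c=\max_K\varphi\ge0$, take $M>c/\gamma$, and define

$$u=\max\{\varphi,\ M(G_b-\gamma)\}.$$

We have $u>c$ on $\partial U$. So $\{z\in U\mid u(z)\le c\}$ is compact, and it contains $K$.

At a critical point $z$ of $u$, some indices of active functions carry a stationary configuration. By Lemma 3, these functions cannot all be smaller at a nearby point, so $z$ is a local minimizer of $u$. The point $a$ is critical and $u(a)=0$. Lemma 1 gives $u(x)\ge0$. Since $G_b(x)-\gamma<0$, it follows that $\varphi(x)\ge0$. □

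Property (6) implies a bound on trade-offs, with no further assumption.

LEMMA 4. *Assume* (6). *For every stationary configuration and every compact $K\subset X_0$ there is $N>0$ such that*

$$-\delta_i(x)\le N\max_j\delta_j(x)\quad\textit{for all } x\in K\textit{ and all } i. \tag{7}$$

*Proof.* Each index belongs to a minimal subconfiguration, so we may assume minimality. Let $m=\max_j\delta_j\ge0$. If (7) fails for some $i$, there are points $x_\nu\to\bar x$ in $K$ with

$$m(x_\nu)<s_\nu:=-\delta_i(x_\nu)/\nu .$$

Then $s_\nu\to0$ and $m(\bar x)=0$. Let $J=\{j\ne i\mid\delta_j(\bar x)=0\}$.

The vectors $\xi_j$, $j\in J$, are independent, so some point near $a$ makes all the corresponding $\delta_j$ negative. By (6), no stationary configuration at $\bar x$ uses only indices from $J$. By separation, there is $w$ with $\langle\xi(\bar x,y^j),w\rangle<-1$ for all $j\in J$.

Consider the point $x_\nu+s_\nu w$, for large $\nu$. There $\delta_j\le m(x_\nu)-s_\nu<0$ for $j\in J$, and $\delta_i=-\nu s_\nu+O(s_\nu)<0$. The other $\delta_j$ are negative by continuity. This contradicts (6). □

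For a single problem, it is enough to apply the test near its feasible set.

COROLLARY 1. *Let the feasible set $X$ of $(VP)$ be compact and connected. Suppose that the system of objectives and restrictions is regular and satisfies* (2) *on a neighborhood of $X$. Let $a\in X$ satisfy*

$$\sum_{i=1}^p\lambda_i\nabla f_i(a)+\sum_{j=1}^k\mu_j\nabla_xg(a,y^j)=0,$$

*where $\lambda,\mu\ge0$, $\lambda\neq0$, and the restrictions $y^j$ are active at $a$. Then $a$ is weakly efficient. If all $\lambda_i>0$, then $a$ is properly efficient.*

*Proof.* We have $X=X(b)$, where $b=0$ on the restrictions and $b=\max_Xf_i$ on the $i$-th objective. By Remark 2, the system is exhaustive on a smaller neighborhood of $X$. Apply Theorem 1 and Lemma 4, with $K=X$, to the functions with positive multipliers. The restrictions have $\delta_j\le0$ on $X$. So, by (7), a gain in an objective with $\lambda_i>0$ is at most $N$ times the loss in some other objective. Both assertions follow. □

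## NECESSARY AND SUFFICIENT CONDITIONS FOR INVEXITY

Our main result characterizes the weak notion of [4]. Its statement (b) says that the Kuhn-Tucker conditions are sufficient in every program formed from members of the system, with any right-hand sides. The equivalence of (a) and (b) is in the spirit of [17] and [18]; the essential point is their equivalence with (c).

THEOREM 2. *For a regular exhaustive system, the following are equivalent:*

(a) *the system is $(\Phi,\rho)^w$-invex;*

(b) *for every stationary configuration and every $x\in X_0$, if all $\delta_j(x)\le0$, then all $\delta_j(x)=0$;*

(c) *condition* (2) *holds.*

*For an arbitrary system,* (a), (b) *and* (6) *are equivalent, and they imply* (c).

*Proof.* Assume (a), and take a normalized stationary configuration. Quasi-convexity and (1) give

$$0\le\Phi\Big(x,a,\Big(0,\sum_j\lambda_j\rho_{y^j}(x,a)\Big)\Big)\le\max_j\delta_j(x),$$

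which is (6). By Lemma 4, (6) implies (b).

Assume (b). Fix $x$ and $a$, put $\delta(y)=g(x,y)-g(a,y)$, and take $M>\max_Y|\delta|$. For $t\ge0$ let

$$C_t=\operatorname{co}\{\xi(a,y)\mid\delta(y)\le t\}.$$

By compactness, $C_t=\bigcap_{s>t}C_s$. Let $C_-\subseteq C_0$ consist of the convex combinations $\sum_j\lambda_j\xi(a,y^j)$ in which all $\lambda_j>0$, all $\delta(y^j)\le0$ and some $\delta(y^j)<0$. Take $\rho_y=0$ and

$$\Phi(x,a,(w,r))=\begin{cases}-M & \text{if } w\in C_-,\\ \inf\big(\{t\ge0\mid w\in C_t\}\cup\{M\}\big) & \text{otherwise.}\end{cases}$$

The sublevel sets in $w$ are $\emptyset$, $C_-$, the sets $C_t$ and $\mathbb R^n$, all of them convex. The interior of a segment joining $C_-$ to $C_0$ lies in $C_-$, so $\Phi$ is strictly quasi-convex. Inequality (1) holds by construction, and (b) says that $0\notin C_-$. This proves (a).

Assume (b) again, and take a minimal stationary configuration. The function $F$ in the proof of Lemma 3 was constructed without using regularity. By (b), $F(\cdot,t^0,\mathbf y^0)$ has a minimum at $z=0$. Then (5) shows that $H$ is positive semidefinite on $T$. Hence (c) holds.

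Finally, for a regular exhaustive system, (c) implies (6) by Theorem 1. □

*Remark* 4. A feasible solution of the first Mond-Weir dual in [4] gives a stationary configuration that contains an objective, and whose restrictions vanish at its base point. Thus, for regular exhaustive systems, (2) also ensures weak duality.

To treat convex $\Phi$, we need to correct nearly stationary configurations, with constants independent of the number of indices and of their weights.

LEMMA 5. *Let the system be regular and let $K\subset X_0$ be compact. There are $\varepsilon_0,C>0$ with the following property. For each normalized configuration at $a\in K$ with $\|e\|\le\varepsilon_0$, there is a stationary configuration $(\tilde y^j,\tilde\lambda_j)$ at a point $\tilde a$ such that, for all $j$,*

$$\|\tilde a-a\|+\operatorname{dist}(\tilde y^j,y^j)+|\tilde\lambda_j/\lambda_j-1|\le C\|e\|.$$

*Proof.* Put $W=H^2+S+\sum_j\lambda_jB_j^*B_j$. Regularity means that $W\succ0$ when $e=0$. By Remark 3, there is $\sigma>0$ such that $W\succeq\sigma I$ whenever $\|e\|$ is small enough. With $\exp$ denoting the exponential map of $Y$, define

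$$R(v)=\sum_j\lambda_j\big(1+\langle\xi_j,v\rangle\big)\,\xi\big(a+Hv,\ \exp_{y^j}(B_jv)\big).$$

Then $R(0)=e$ and $DR(0)=W$. On a fixed ball about $0$, the second derivatives of $R$ are bounded independently of the configuration. Hence, for small $\|e\|$, the map $v\mapsto v-W^{-1}R(v)$ is a contraction of the ball $\|v\|\le2\|e\|/\sigma$ into itself. Its fixed point is a zero of $R$, which supplies the required configuration. □

THEOREM 3. *For a regular exhaustive system, the following are equivalent:*

(a) *the system is invex;*

(b) *the system is $(\Phi,\rho)$-invex;*

(c) *condition* (3) *holds.*

*Proof.* Clearly (a) implies (b). Under (b), Jensen's inequality gives

$$\sum_j\lambda_j\delta_j(x)\ge0\quad\text{for every stationary configuration and every } x\in X_0, \tag{8}$$

and (8) implies (c).

Assume (c). Apply Lemma 2 to $\sum_j\lambda_jg(a+z,y^j)$, with the indices and the weights as parameters. The submersion hypothesis is exactly regularity. Therefore every critical point of a positive combination of members of the system is a local minimizer of that combination.

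Now repeat the proof of Theorem 1 with $\varphi=\sum_j\lambda_j\delta_j$. At a critical point of $u$, some convex combination of active functions has zero gradient. Up to a constant, it is a positive combination of members of the system, so it has a local minimum there. Then so does $u$, and Lemma 1 gives (8).

Finally, fix $x$ and $a$. By (8), Lemma 5 and the local Lipschitz continuity of $g$, there is $C_1$ such that every normalized configuration at $a$ satisfies

$$\sum_j\lambda_j\delta_j(x)+C_1\|e\|\ge0.$$

For $\|e\|>\varepsilon_0$ this follows simply from boundedness. Let $Q$ be the convex hull of the compact set $\{(\xi(a,y),\,g(x,y)-g(a,y))\mid y\in Y\}$. We have shown that

$$\min_{(w,t)\in Q}\ \max_{\|\eta\|\le C_1}\,[\,t-\langle\eta,w\rangle\,]\ge0.$$

By the minimax theorem, one vector $\eta=\eta(x,a)$ satisfies $\langle\eta,w\rangle\le t$ on $Q$. This is (a). □

The two tests together show that the weak notion survives separable addition only in the invex case. There are analogous results for quasi-convex functions [7] and for transportation costs [14].

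COROLLARY 2. *A regular exhaustive system is invex if and only if the system $g(x,y)+g(x',y')$ on $X_0\times X_0$, indexed by $Y\times Y$, is $(\Phi,\rho)^w$-invex.*

*Proof.* If $g$ is invex, so is the doubled system, and a linear $\Phi$ is strictly quasi-convex. Conversely, by the last assertion of Theorem 2, the doubled system satisfies (2). A stationary configuration of $g$ at $a$ gives one at $(a,a)$, with indices $(y^j,y^j)$. Its tangent space contains $(v,-v)$ for every $v$. Hence $2\langle Hv,v\rangle\ge0$, and Theorem 3 applies. □

*Remark* 5. Our tests extend two curvature conditions of optimal transportation. Let $c(x,y)$ be a cost for which $y\mapsto q=-\nabla_xc(x,y)$ is a diffeomorphism onto a convex open set, and write $A(x,q)=-\nabla_x^2c(x,y)$. Take $g(x,y)=c(x,y^0)-c(x,y)$. A normalized configuration is stationary when $q^0=\sum_j\lambda_jq^j$, and then

$$H=\sum_j\lambda_jA(a,q^j)-A(a,q^0).$$

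So (2), for all $y^0$, says that $q\mapsto\langle A(a,q)v,v\rangle$ is convex on the hyperplanes orthogonal to $v$. This is the weak Ma-Trudinger-Wang condition [15], [16]. Condition (3) says that the same function is convex, which is non-negative cross-curvature [14]. Theorems 2 and 3 need neither equal dimensions, nor injectivity of the gradient map, nor convexity of its image.

## APPROXIMATION BY INVEX SYSTEMS

Invexity of the exponentials $e^{rg(\cdot,y)}$, $r>0$, is the $r$-invexity of Antczak [1]. It implies (6), and hence $(\Phi,\rho)^w$-invexity. Under strong regularity, the converse holds up to an arbitrarily small perturbation. This is a counterpart, for systems, of the approximation of convex preferences by concavifiable ones [13].

THEOREM 4. *Let the system be of class $C^\infty$, strongly regular and exhaustive. It is $(\Phi,\rho)^w$-invex if and only if, for each compact $K\subset X_0$, there are smooth systems $g^\nu$ defined near $K$, and numbers $r_\nu>0$, such that:*

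(i) *$g^\nu\to g$ uniformly on $K\times Y$, together with each derivative;*

(ii) *the system $e^{r_\nu g^\nu}$ is invex on a neighborhood of $K$.*

*If $H$ is positive definite on $T$ for every stationary configuration, one can take $g^\nu=g$.*

*Proof.* Let $g$ be $(\Phi,\rho)^w$-invex, so that (2) holds. Enlarge $K$ to a compact connected set, and choose $b$, $U$ and $\gamma$ as in the proof of Theorem 1. For $w$ tangent to $Y$ at $y$, write $h(x,y,w)=g(x,\exp_yw)$, and put

$$g^\varepsilon(x,y)=\max_{\|w\|\le1}\Big[h(x,y,w)-\frac{\|w\|^2}{2\varepsilon}\Big].$$

For small $\varepsilon>0$ and $x$ near $\overline U$, the bracket is strictly concave in $w$. Its maximizer is the solution of $w=\varepsilon\nabla_wh$, which is smooth in $(x,y,\varepsilon)$ up to $\varepsilon=0$. At the maximizer, $g^\varepsilon=h-\frac\varepsilon2\|\nabla_wh\|^2$. Thus $g^\varepsilon\to g$ on $\overline U\times Y$, with all derivatives. Setting $y'=\exp_yw$, we obtain

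$$\nabla_xg^\varepsilon(x,y)=\xi(x,y'),\qquad \nabla_x^2g^\varepsilon(x,y)=\nabla_x^2g(x,y')+h_{xw}\big(\varepsilon^{-1}I-h_{ww}\big)^{-1}h_{wx}.$$

The last matrix is positive semidefinite. Since $\exp_y$ is a local diffeomorphism for small $w$, its quadratic form vanishes at $v$ only if $B(x,y')v=0$.

Consequently, a stationary configuration of $g^\varepsilon$ determines one of $g$ with the same weights and the same $T$. By (2) and strong regularity, the matrix $H^\varepsilon$ of the former is positive definite on $T=\ker S$.

Fix $\varepsilon$. By Remark 3, the pairs $(H^\varepsilon,S)$ of the normalized stationary configurations at points of $\overline U$ form a compact set. Hence there is $r>0$ such that

$$H^\varepsilon+rS\succ0$$

for all of them. Otherwise, letting $r\to\infty$, we would find such a pair and a unit vector $v\in\ker S$ with $\langle H^\varepsilon v,v\rangle\le0$.

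The stationary configurations of $e^{rg^\varepsilon}$ are those of $g^\varepsilon$ with rescaled weights. Their matrices are positive multiples of $H^\varepsilon+rS$. So this system is regular and satisfies (3) on $U$. Once $|g^\varepsilon-g|<\gamma$ on $\overline U\times Y$, Remark 2 shows that $g^\varepsilon$ is exhaustive on a neighborhood of $K$ contained in $U$. The same is then true of $e^{rg^\varepsilon}$, and Theorem 3 gives (ii). If $H$ is always positive definite on $T$, this argument applies to $g$ itself.

Conversely, take a stationary configuration of $g$ at $a$ and a point $x$. Let $K$ contain $x$ and a neighborhood of $a$. A regular zero persists under $C^1$-small perturbations, so the $g^\nu$ have stationary configurations converging to the given one. By (ii), these satisfy the inequality in (6) at $x$. In the limit we obtain (6) for $g$, and Theorem 2 applies. □

## APPROXIMATE KUHN-TUCKER POINTS

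A numerical method finds only nearly stationary configurations. For regular systems this is enough. As an application we consider Pshenichnyi's linearization method [19] for minimizing $G_b$. This function measures how far the levels $b$ of the objectives and restrictions are from being attained. Unlike the methods in [2], the iteration uses no invexity kernel.

THEOREM 5. *Let the system be regular and $(\Phi,\rho)^w$-invex, and let $K\subset X_0$ be compact. There is $C>0$ such that, for all $a,x\in K$ and every normalized configuration at $a$,*

$$\max_j\delta_j(x)\ge-C\|e\|. \tag{9}$$

*Suppose in addition that $K=\{x\in X_0\mid G_b(x)\le G_b(x^0)\}$. Let $x^{i+1}=x^i+d^i$, where $d^i$ minimizes*

$$\max_{y\in Y}\big[g(x^i,y)-b(y)+\langle\xi(x^i,y),d\rangle\big]+\tfrac L2\|d\|^2 .$$

*If $L$ is large enough, then $G_b(x^i)-\min_{X_0}G_b=O(1/i)$.*

*Proof.* For $\|e\|\le\varepsilon_0$, apply (6) to the configuration given by Lemma 5, and use the local Lipschitz continuity of $g$. For $\|e\|>\varepsilon_0$, use boundedness. This proves (9).

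The rate follows by a standard argument. Let $M$ bound $\|\xi\|$ on $K\times Y$. Take $L$ so large that the closed $(M/L)$-neighborhood of $K$ lies in $X_0$ and $\|\nabla_x^2g\|\le L$ on it.

Let $x^i\in K$, and let $\ell$ be the value of the displayed maximum at $d=d^i$. Optimality gives $Ld^i=-e$ for a normalized configuration at $x^i$ whose indices attain $\ell$. Hence $\|d^i\|\le M/L$ and $\ell\le G_b(x^i)-L\|d^i\|^2$. Therefore

$$G_b(x^{i+1})\le\ell+\tfrac L2\|d^i\|^2\le G_b(x^i)-\tfrac L2\|d^i\|^2,$$

and $x^{i+1}\in K$. Each index of the configuration satisfies

$$g(x^i,y^j)-b(y^j)\ge\ell-M\|d^i\|\ge G_b(x^i)-2M\|d^i\|.$$

Put $\Delta_i=G_b(x^i)-\min G_b$. Inequality (9), at a minimizer $x$ of $G_b$, gives $\Delta_i\le(2M+CL)\|d^i\|$. Thus $\Delta_{i+1}\le\Delta_i-\theta\Delta_i^2$, where $\theta=L/(2(2M+CL)^2)$. It follows that $\Delta_i\le1/(\theta i)$. □

## EXAMPLES

The first example recovers the classical tests.

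*Example* 1. Let $X_0$ be convex and let $\nabla f\ne0$ on $X_0$. The system consisting of $f$ and the linear functions $\langle y,x\rangle$, $\|y\|=1$, is exhaustive. It is strongly regular, because each stationary configuration contains a linear function, for which $\langle y,v\rangle=0$ and $Bv=0$ force $v=0$. Theorem 2 becomes the bordered Hessian test for pseudo-convexity [6], and Theorem 3 the Hessian test for convexity.

In particular, take $f=-x_1/(1+x_2)$ on the half-plane $x_2>-1$, a function of the kind considered by Fenchel [8]. Its level sets are straight, so (2) holds. The pair $f$, $x_1$, with unit weights, is stationary at the origin, and

$$H+rS=\begin{pmatrix}2r&1\\1&0\end{pmatrix}$$

is indefinite for every $r$. So the perturbation in Theorem 4 cannot be omitted in general.

The second example shows that the test reaches beyond hidden convexity.

*Example* 2. Let $n=2$ and $Y=\mathbb R/2\pi\mathbb Z$. Put $\omega(y)=(\cos y,\sin y)$, $\kappa(y)=1+3\cos5y$, and

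$$g(x,y)=\langle\omega(y),x\rangle+\tfrac12\kappa(y)\langle\omega'(y),x\rangle^2 .$$

A normalized stationary configuration at the origin with $T\ne\{0\}$ puts weight $\frac12$ on each of two indices $y$, $y+\pi$. For a unit vector $v\in T$,

$$\langle Hv,v\rangle=\tfrac12\big(\kappa(y)+\kappa(y+\pi)\big)=1.$$

By Remark 3, $H$ is positive definite on $T$ for all stationary configurations near the origin. In particular, the system is regular there. Since $\max_yg(x,y)\ge\|x\|$, Remark 2 gives a neighborhood of the origin on which it is also exhaustive. By Theorem 2, it is $(\Phi,\rho)^w$-invex on that neighborhood.

The five indices with $\cos5y=-1$, taken with equal weights, form a stationary configuration at the origin with $H\prec0$. So the system is not $(\Phi,\rho)$-invex.

Moreover, suppose that all its members were quasi-convex along the geodesics of an affine connection, with Christoffel form $\Gamma$ at the origin. This includes quasi-convexity after a smooth change of variables. The geodesic through the origin with velocity $\omega'(y)$ would give

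$$\kappa(y)-\langle\omega(y),\Gamma(\omega'(y),\omega'(y))\rangle\ge0 .$$

The second term is a cubic form in $\cos y$ and $\sin y$, so its sum over the five indices is zero. Summing, we would get $-10\ge0$.

The last example shows that neither standing assumption can be dropped from Theorems 1–3.

*Example* 3. A single function on $\mathbb R$ with derivative $(x+1)x^3(x-2)$ forms an exhaustive system that satisfies (3). It is not regular at $0$, and it has a strict local maximum there.

The function $\frac14x_1^4-\frac13x_1^3-x_1^2+x_2^2$ on the connected set $\mathbb R^2\setminus\{0\}$ forms a regular system that satisfies (3). It is not exhaustive, and its two stationary points $(-1,0)$ and $(2,0)$ have different values.
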